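# Unsupervised Learning When Label Shift Fails Locally in Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Can latent classes be recovered from unlabeled domains when none of those domains obeys label shift? The identifiability theorem of Roberts et al. (2022), like its anchor-free relatives, requires all domains to share their class-conditional distributions. We let each domain behave arbitrarily on an unknown region, and ask only that each input lie in at most $s$ of these regions. For $k$ anchored classes with weights in general position, we prove that $k+2s(k+1)$ domains identify $k$ and the class-conditionals exactly, and that one domain fewer does not suffice. For overlapping classes, such as Gaussians, $k+4s$ domains suffice. Anchors can be replaced by any condition on the classes that gives identifiability under exact, full-rank label shift. For almost every choice of label marginals, and sufficiently many domains, any fraction below $\gamma/4$ of the domains may fail at each input. Here $\gamma$ measures class overlap, and the constant $4$ is optimal. Finally, we determine the worst-case sensitivity of anchored classes to noise up to an absolute constant, and derive a finite-sample guarantee for an imperfect domain discriminator.

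## 1 Introduction

Changes in class prevalence can reveal categories that no similarity measure would find. Roberts et al. (2022) formalized this as *Latent Label Shift* (LLS): we observe unlabeled data from $r$ domains, whose label marginals $p_d(y)$ differ and whose class-conditionals $p(x|y)$ agree. Their main theorem identifies $p_d(y)$ and $p_d(y|x)$ when the number of classes $k$ is known, the label marginals have rank $k$, and each class has an anchor region.

Exact agreement of the class-conditionals is a strong requirement. In a network of wildlife cameras, one camera may fail at night, another may oversample close-ups, and a third may see a species found nowhere else. If every site has some such defect, there are no clean domains to select. Treating each defect as an extra class does not help either, because there would then be more classes than domains.

This paper shows that it is enough for *most domains to agree at each input*, even if the agreeing domains change from one input to the next. We allow up to $s$ domains to violate label shift at each $x$. The violations have unknown locations and arbitrary sizes, and they may be coordinated to imitate a different set of classes.

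First, we find the exact redundancy that the domains must have (Theorems 1 and 3). Above this threshold, violations create no ambiguity about the classes beyond what exists under exact label shift. At or below it, even anchored classes are not identified. The case $s=0$ contains the theorem of Roberts et al., and does not need $k$ or the anchor mass to be known.

Next, we show that generic label marginals can tolerate many more violations (Theorem 2). The tolerable fraction then depends on the overlap between classes rather than on their number.

Finally, we make identification quantitative. An error $\delta$ in the observed distributions moves anchored classes by at most $40\delta/(\sigma\epsilon)$, where $\epsilon$ is the anchor mass and $\sigma$ measures conditioning. An error of $\delta/(20\sigma\epsilon)$ can occur (Theorem 4). The upper bound yields a finite-sample guarantee (Theorem 5).

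## 2 Related Work

**Demixing Unlabeled Domains.** Katz-Samuels et al. (2019) identify the components of full-rank mixtures under joint irreducibility, a condition of Blanchard and Scott (2014) that is weaker than having anchors. Sufficient scattering is a further relaxation (Fu et al., 2018; Li et al., 2021). More recently, Kanamori et al. (2026) use marginal independence, Fan et al. (2026) obtain rates for demixing densities, and Bonnet-Guerrini et al. (2026) recover classes from the geometry of a domain discriminator. The last paper lists varying class-conditionals as a failure mode. Separable and minimum-volume factorizations are known to tolerate small perturbations (Arora et al., 2012; Barbarino et al., 2025). **Key differences:** these results assume shared components, or incur an error that grows with the perturbation. We obtain exact identification under violations of any size.

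**Relaxations of Label Shift.** Open set label shift (Garg et al., 2022) admits a new class, and sparse joint shift (Chen et al., 2022) lets a few features shift with the label. Both use a labeled source domain. We have no labels and no trusted domain.

**Sparse Errors in Linear Models.** Our measure of redundancy is the minimum distance of a linear code, which Liu et al. (2021) also use for coordinate-level corruption. Lemma 2 is the standard argument for $\ell_1$ decoding (see Candès and Tao, 2005). In our problem the code itself is unknown, as in robust PCA. Standard guarantees there need incoherence and few errors in both rows and columns (Chandrasekaran et al., 2011; Netrapalli et al., 2014). Ashraphijuo et al. (2017) prove uniqueness when the matrix and the error values are both generic. We allow adversarial errors, and classes that are neither generic nor incoherent. The parameter count in Lemma 3 follows a method familiar from matrix rigidity (Valiant, 1977) and matrix completion (Király et al., 2015).

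## 3 Setup: Latent Label Shift with Local Violations

**Notation.** The input space $\mathcal X$ is any measurable space, and $[k]=\{1,\dots,k\}$. We observe the input distributions $p_1,\dots,p_r$ of the domains. For a tuple $P=(P_1,\dots,P_k)$ of probability measures, write $c^\top P=\sum_y c_yP_y$. For a signed measure $g$, let $|g|$ be its variation measure and $\|g\|_1=|g|(\mathcal X)$. Column $d$ of a matrix $W$ is $W_d$, and $W_J$ is the submatrix with columns in $J$.

**Definition 1 ($s$-explanation).** An *$s$-explanation* of $p_1,\dots,p_r$ with $k$ classes is a triple $(P,W,V)$. It consists of probability measures $P_1,\dots,P_k$, a nonnegative $k\times r$ matrix $W$, and measurable sets $V_1,\dots,V_r$. Each $x$ must lie in at most $s$ of these sets, and
$$p_d=W_d^\top P\quad\text{on }\mathcal X\setminus V_d,\qquad d\in[r].$$

Outside $V_d$, class $y$ contributes the measure $W_{yd}P_y$ to domain $d$. The predictor there is
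$$p_d(y|x)=W_{yd}\,\frac{dP_y}{d(W_d^\top P)}(x),\tag{1}$$
read as zero when $W_{yd}=0$. Nothing is assumed about inputs or labels inside $V_d$.

For $s=0$ this is LLS, and $W$ is the matrix $\mathbf Q_{Y|D}$ of label marginals. Suppose instead that an LLS domain is censored, reweighted, or mixed with foreign data on $V_d$, and then renormalized. Then $W_d$ is a multiple of its original label marginal. This is why we do not require the columns of $W$ to sum to one.

**Additional conditions.** Each result states which of the following it uses.

- **B.1 (Redundancy).** The *distance* $\operatorname{dist}(W)$ is the least number of nonzero entries of $W^\top c$ over $c\ne0$. Thus $\operatorname{dist}(W)>j$ exactly when the columns still span $\mathbb R^k$ after any $j$ of them are deleted.
- **B.2 (Spanning).** $P$ is *$t$-spanning* if every finite measurable partition of $\mathcal X$ has at most $t$ cells on whose union $P_1,\dots,P_k$ are linearly independent.
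- **B.3 (Spread).** Let $\bar P=\sum_yP_y$ and $u=dP/d\bar P$. Then $P$ is *$\gamma$-spread* if some probability measure $\nu\ll\bar P$ has $\nu(c^\top u\neq0)\ge\gamma$ for all $c\ne0$.
- **B.4 (Distinct classes).** $P$ has *$\epsilon$-anchors* if there are sets $A_y$ with $P_y(A_y)\ge\epsilon>0$ and $P_{y'}(A_y)=0$ for $y'\ne y$. It is *jointly irreducible* if $c^\top P$ is a probability measure only when $c\ge0$.
- **B.5 (Mostly invariant domain).** Domain $d$ is *mostly invariant* if $|c^\top P|(V_d)<\frac12\|c^\top P\|_1$ for all $c\ne0$.

We comment on these in order. Positive distance means full row rank. Always $\operatorname{dist}(W)\le\max(r-k+1,0)$, with equality in *general position*, that is, when every $k$ columns are independent.

B.2 is no restriction when $t=k$. Indeed, for linearly independent $P$, the subspaces $\{c:c^\top P=0\text{ on }C\}$ intersect trivially as $C$ ranges over the cells, so at most $k$ of them already do. Overlap lowers $t$. If the classes have linearly independent real-analytic densities on a connected open subset of $\mathbb R^p$, then $t=1$: any cell meeting that set in positive Lebesgue measure will do.

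B.3 is a second measure of overlap. Anchored classes are $1/k$-spread, and the analytic classes just described are $1$-spread.

Anchors imply joint irreducibility, which implies linear independence. The anchor assumption of Roberts et al. implies ours with the same $\epsilon$. Gaussians with a common nonsingular covariance and affinely independent means have no anchors when $k\ge2$. They are nevertheless jointly irreducible, because each density dominates the others in some direction.

B.5 is used only to recover the weights of domain $d$. Some such condition is needed, since $W_d$ is unconstrained when $V_d=\mathcal X$.

## 4 Theoretical Analysis

We first reduce identification to the case of exact label shift. We then treat generic marginals, show that both results are sharp, and turn to noise.

**Identification above a threshold.** Call two $k$-tuples $P,P'$ *confusable* if $Q^\top P=Q'^\top P'$ for some invertible column-stochastic $k\times k$ matrices $Q,Q'$. In other words, they generate the same full-rank LLS instance without any violations.

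**Theorem 1.** *Let $(P,W,V)$ be an $s$-explanation with $k$ classes. Suppose that $P$ is $t$-spanning and*
$$\operatorname{dist}(W)>2s(t+1).$$
*Let $(P',W',V')$ be any $s$-explanation of the same data with $k'\le k$ classes. Then:*

1. *$k'=k$, and $P$ and $P'$ are confusable.*
2. *If $P$ and $P'$ are jointly irreducible, for example if they have anchors, then $P'=P$ after relabeling.*
3. *Whenever $P'=P$, each domain that is mostly invariant in both explanations has $W'_d=W_d$. The two explanations then give it the same predictor (1).*

Thus $k$ is identified as the least number of classes that explains the data. If two explanations each satisfy the hypotheses, we can apply the theorem to the one with more classes, so no bound on $k$ need be known. In general position, the threshold reads
$$r\ge k+2s(t+1).$$
This is $k+2s(k+1)$ for arbitrary linearly independent classes, and $k+4s$ for analytic ones.

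By part 1, joint irreducibility can be replaced in part 2 by any condition on the classes that gives identifiability for all full-rank LLS instances. Sufficient scattering is one example.

For $s=0$, the threshold says that $\mathbf Q_{Y|D}$ has rank $k$, and every domain is mostly invariant. We recover $\mathbf Q_{Y|D}$, each $p_d(y|x)$, and the pooled posterior $q(y|x)=\sum_dq(d|x)p_d(y|x)$. These are the three conclusions of Theorem 2 of Roberts et al.

The proof uses two lemmas, which are proved in Appendix A.

**Lemma 1.** *Consider two $s$-explanations of the same data, each with $k$ classes. Suppose that $T$ is invertible, that $W'_d=T^\top W_d$ for all $d$ in a set $J$, and that $\operatorname{dist}(W_J)>2s$. Then $P=TP'$, and $P,P'$ are confusable.*

Lemma 1 extends a linear relation between weights to a relation between classes on all of $\mathcal X$. The next lemma recovers the weights once the classes are known.

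**Lemma 2.** *On any measure space, let $h$ and $u=(u_1,\dots,u_k)$ be integrable, and let $V$ be measurable. Define the margin*
$$\kappa=\min_{\|c\|_1=1}\Big(\int_{V^c}|c^\top u|-\int_V|c^\top u|\Big).$$
*Then for all $w,w'\in\mathbb R^k$,*
$$\int|h-w'^\top u|-\int|h-w^\top u|\ \ge\ \kappa\|w'-w\|_1-2\int_{V^c}|h-w^\top u|.$$

*Proof sketch of Theorem 1 (full proof in Appendix B).* Partition $\mathcal X$ according to which domains are violated in each explanation. Some $t$ cells witness the independence of $P$. Discarding the at most $2st$ domains violated on these cells leaves a linear relation between $W$ and $W'$. The remaining distance exceeds $2s$, so Lemma 1 applies.

**Generic label marginals.** On a finite input space, B.2 forces $t\ge k$. Theorem 1 then tolerates a fraction of about $1/(2k)$ of the domains at each input. For almost all label marginals, overlap allows much more.

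**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $P$ be $\gamma$-spread, let $0<\gamma'<\gamma$, and suppose that*
$$r\ge\frac{4s}{\gamma'}+\frac{Ck^2}{(\gamma-\gamma')^2}.$$
*For almost every column-stochastic $k\times r$ matrix $Q$, conclusions 1–3 of Theorem 1 hold for every $s$-explanation $(P,W,V)$ in which each $W_d$ is a positive multiple of $Q_d$.*

Independent Dirichlet marginals, as in the experiments of Roberts et al., qualify with probability one. The violations may be chosen after seeing $P$ and $Q$.

For example, consider a topic model with $2k$ words whose vectors $(P_y(x))_{y\in[k]}$ are in general position. It is $1/2$-spread. Any fixed fraction $s/r<1/8$ is therefore tolerable once $r$ is a large enough multiple of $k^2$.

The key step is that a competing explanation has too few parameters to fit many domains by coincidence.

**Lemma 3.** *Let $u_1,\dots,u_m\in\mathbb R^k$ and $u'_1,\dots,u'_m\in\mathbb R^{k'}$, with $k'\le k$. Let $Q$ be column-stochastic, and suppose that the entries of its first $k-1$ rows are algebraically independent over the field generated by the entries of the $u_i$. Let each $W_d$ be a positive multiple of $Q_d$, let $W'$ be any $k'\times r$ matrix, and put*
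$$F_d=\{i:W_d^\top u_i=W_d'^\top u'_i\}.$$
*Call $d$ regular if some matrix $T$ satisfies $u_i=Tu'_i$ for all $i\in F_d$. Then at most $mk$ domains are not regular.*

*Proof sketch of Theorem 2 (full proof in Appendix B).* Sample $m$ inputs from $\nu$. Among the regular domains, take the one on which the two explanations disagree least, with matrix $T$. A counting argument shows that more than half of the regular domains share a spanning set of agreement points with it. Each of these satisfies $W'_d=T^\top W_d$, so Lemma 1 applies.

**Sharpness.** The threshold is necessary for every positive weight matrix that leaves some mass for foreign data.

**Theorem 3.** *Let $k\ge2$, $s\ge1$ and $1\le t\le k$. There is an anchored, $t$-spanning, $\frac2{t+1}$-spread tuple $P$ on $\mathbb R$ with the following property. Let $W$ have positive entries, column sums below one, and $\operatorname{dist}(W)\le2s(t+1)$. Then some data have two $s$-explanations $(P,W,V)$ and $(P',W',V')$ with $k$ classes, where $P'$ has the same three properties and is not a permutation of $P$.*

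With $\gamma=2/(t+1)$, identification thus fails for every positive $Q$ whenever $r<4s/\gamma+k$. Hence the constant $4$ in Theorem 2 cannot be lowered. Appendix C gives the construction.

**Stability.** For $v\in\mathbb R^r$, define the trimmed mean $\rho_j$, and from it a quantitative form of the distance:
$$\rho_j(v)=\frac1r\min_{|B|\le j}\sum_{d\notin B}|v_d|,\qquad \sigma(W)=\min_{\|c\|_\infty=1}\rho_{2s(k+1)}(W^\top c).$$
We have $\rho_{i+j}(v+w)\le\rho_i(v)+\rho_j(w)$. Also, $\sigma(W)>0$ exactly when $\operatorname{dist}(W)>2s(k+1)$, so the next result holds all the way to the threshold for anchored classes.

**Theorem 4.** *Let $\sigma=\sigma(W)>0$.*

1. *Let $(P,W,V)$ and $(P',W',V')$ be $s$-explanations of $(p_d)$ and $(p'_d)$ respectively, each with $k$ classes and $\epsilon$-anchors. If $\frac1r\sum_d\|p_d-p'_d\|_1\le\delta$, then*
$$\min_\pi\max_y\|P_y-P'_{\pi(y)}\|_1\le\frac{40\,\delta}{\sigma\epsilon},$$
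*where $\pi$ ranges over permutations.*
2. *Let $k\ge2$, $s\ge1$ and $\epsilon\le1/4$, and let $W$ have positive entries and column sums below one. For all sufficiently small $\delta$, there are explanations as in part 1 for which the left side is at least $\delta/(20\sigma\epsilon)$.*

Part 1 follows from the next lemma, which assumes nothing about the conditioning of $W'$. We say that a vector of densities has $\epsilon$-anchors if the corresponding measures do.

**Lemma 4.** *On any measure space, let $u,u'$ be vectors of $k$ probability densities, each with $\epsilon$-anchors. Let $W,W'$ be $k\times r$ matrices with $\sigma=\sigma(W)>0$, and suppose that $\int\rho_{2s}(W^\top u-W'^\top u')\le\delta$. Then some permutation $\pi$ satisfies $\int|u_y-u'_{\pi(y)}|\le40\delta/(\sigma\epsilon)$ for all $y$.*

## 5 A Trimmed Factorization Framework

Lemma 4 gives a guarantee for an estimator built on a black-box domain discriminator. We keep the first step of the DDFA framework of Roberts et al., and replace clustering by a trimmed fit. Let $\mu=\frac1r\sum_dp_d$, and let $f_d=\frac1r\,dp_d/d\mu$ be the true discriminator. In this section $u=dP/d\mu$, whose existence is shown in Appendix D. The inputs to the procedure are $k$, $s$, $\epsilon$ and independent draws $X_1,\dots,X_n\sim\mu$, with $n\ge k$.

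**Discriminate.** Train a discriminator $\hat f$ on separate data. Its error $\delta=\int\|\hat f-f\|_1\,d\mu$ need not be known.

**Trim and factorize.** Over nonnegative $\hat W\in\mathbb R^{k\times r}$ and nonnegative $\hat u_1,\dots,\hat u_n\in\mathbb R^k$, minimize
$$\frac1n\sum_i\rho_s\big(r\hat f(X_i)-\hat W^\top\hat u_i\big)$$
to within $1/n$. The constraints are that, for each $y$,
$$\frac1n\sum_i\hat u_{iy}=1,\qquad \frac1n\sum_{i:\ \hat u_{iy'}=0\ \forall y'\ne y}\hat u_{iy}\ge\frac\epsilon2.$$

**Adjust.** For each domain, choose $\check W_d\ge0$ minimizing $\sum_i|r\hat f_d(X_i)-\check W_d^\top\hat u_i|$. Predict $\hat p_d(y|X_i)\propto\check W_{yd}\hat u_{iy}$.

**Theorem 5.** *Suppose that the data have an $s$-explanation with $k$ classes, $\epsilon$-anchors and $\sigma=\sigma(W)>0$. Let*
$$\mathcal E=\min_\pi\max_y\frac1n\sum_i|\hat u_{i\pi(y)}-u_y(X_i)|.$$
*Then, conditionally on $\hat f$,*
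$$\mathbb E\,\mathcal E\le\frac{320\,(\delta+k/n)}{\sigma\epsilon}+\sqrt{\frac{k}{\sigma n}}.$$
*Moreover, let $\kappa_{d,n}$ be the margin of $(u,V_d)$ under the empirical measure, and let $\delta_{d,n}=\frac rn\sum_i|\hat f_d(X_i)-f_d(X_i)|$. Whenever $\kappa_{d,n}>\mathcal E$, after relabeling,*
$$\|\check W_d-W_d\|_1\le\frac{2(\delta_{d,n}+\|W_d\|_1\mathcal E)}{\kappa_{d,n}-\mathcal E}.$$

For a mostly invariant domain, $\kappa_{d,n}$ converges almost surely to a positive number, by the uniform law of large numbers on the compact set $\{\|c\|_1=1\}$. The dimension of $\mathcal X$ enters the bounds only through the error of the discriminator.

## 6 Conclusion

Latent classes can be identified even if no domain satisfies label shift. Agreement among enough domains at each input suffices, and we have determined how many are enough. For anchored classes, the same redundancy makes recovery stable.

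### 6.1 Future Work and Limitations

**Assumptions.** We need an upper bound on $s$. We make no claim about labels inside $V_d$, where the model leaves them arbitrary. Our counterexamples use large violation regions, and bounding the sizes of those regions might lower the thresholds.

**Theory.** We have not optimized the additive term in Theorem 2. The stability results assume anchors.

**Computation.** The fit in Section 5 is nonconvex, and its guarantee concerns the sampled inputs. We give no running-time bound and report no experiments.

## References

- Arora, Ge, Kannan, Moitra. Computing a nonnegative matrix factorization—provably. STOC, 2012.
- Ashraphijuo, Aggarwal, Wang. On deterministic sampling patterns for robust low-rank matrix completion. arXiv:1712.01628, 2017.
- Barbarino, Gillis, Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
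- Blanchard, Scott. Decontamination of mutually contaminated models. AISTATS, 2014.
- Bonnet-Guerrini, Ioannou-Nikolaides, Petersen, Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.
- Candès, Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.
- Chandrasekaran, Sanghavi, Parrilo, Willsky. Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim., 2011.
- Chen, Zaharia, Zou. Estimating and explaining model performance when both covariates and labels shift. NeurIPS, 2022.
- Fan, Ke, Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
- Fu, Huang, Sidiropoulos. On identifiability of nonnegative matrix factorization. IEEE Signal Process. Lett., 2018.
- Garg, Balakrishnan, Lipton. Domain adaptation under open set label shift. NeurIPS, 2022.
- Kanamori, Hirose, Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.
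- Katz-Samuels, Blanchard, Scott. Decontamination of mutual contamination models. JMLR, 2019.
- Király, Theran, Tomioka. The algebraic combinatorial approach for low-rank matrix completion. JMLR, 2015.
- Li, Liu, Han, Niu, Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML, 2021.
- Liu, Park, Rekatsinas, Tzamos. On robust mean estimation under coordinate-level corruption. ICML, 2021.
- Netrapalli, Niranjan, Sanghavi, Anandkumar, Jain. Non-convex robust PCA. NeurIPS, 2014.
- Roberts, Mani, Garg, Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022. arXiv:2207.13179.
- Valiant. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

## A Proofs of Lemmas

Given two $s$-explanations of the same data, the sets $V_d,V'_d$ generate a finite partition of $\mathcal X$ into *cells*. For a cell $C$, let $B(C)=\{d:C\subseteq V_d\cup V'_d\}$. Definition 1 gives
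$$|B(C)|\le2s,\qquad W_d^\top P=W_d'^\top P'\ \text{ on }C\ \text{ for all }d\notin B(C).\tag{2}$$

**Proof of Lemma 1.** On a cell $C$, (2) gives $W_d^\top(P-TP')=0$ for all $d\in J\setminus B(C)$. These columns span $\mathbb R^k$, so $P=TP'$ on $C$. Summing over the cells gives $P=TP'$ on $\mathcal X$.

It follows that $W_d^\top P=W_d'^\top P'$ on $\mathcal X$ for every $d\in J$. Comparing total masses shows that $W_d$ and $W'_d$ have the same sum. Choose $k$ independent columns of $W_J$, take the corresponding columns of $W'$, and divide each by its positive sum. This gives the required $Q$ and $Q'$. ∎

**Proof of Lemma 2.** Put $c=w'-w$. On $V^c$, use $|h-w'^\top u|\ge|c^\top u|-|h-w^\top u|$. On $V$, use $|h-w'^\top u|\ge|h-w^\top u|-|c^\top u|$. Integrate both inequalities and subtract $\int|h-w^\top u|$. ∎

**Proof of Lemma 3.** Let $K$ be the field generated by the entries of the $u_i$. Let $K'$ be obtained from $K$ by adjoining the entries of the $u'_i$. Then $\operatorname{trdeg}(K'/K)\le mk$.

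Suppose that $d$ is not regular. Then some linear relation among $(u'_i)_{i\in F_d}$ fails for $(u_i)_{i\in F_d}$. The space of relations among these $u'_i$ has a basis over $K'$. So there are $\beta_i\in K'$ with
$$\sum_{i\in F_d}\beta_iu'_i=0,\qquad c:=\sum_{i\in F_d}\beta_iu_i\ne0.$$
The entries of $c$ lie in $K'$. By the definition of $F_d$ we have $c^\top W_d=0$, and hence
$$0=c^\top Q_d=c_k+\sum_{y<k}(c_y-c_k)Q_{yd}.$$
The coefficients $c_y-c_k$ cannot all vanish, since that would force $c=0$. Thus one of $Q_{1d},\dots,Q_{k-1,d}$ lies in the field generated by $K'$ and the others.

If $b$ domains are not regular, it follows that $\operatorname{trdeg}(K'(Q)/K')\le(k-1)r-b$. Therefore
$$(k-1)r=\operatorname{trdeg}(K(Q)/K)\le\operatorname{trdeg}(K'(Q)/K)\le mk+(k-1)r-b,$$
so $b\le mk$. ∎

**Proof of Lemma 4.** Put $\theta=\delta/(\sigma\epsilon)$. Two probability densities are at $L^1$ distance at most $2$, so we may assume $\theta\le1/20$. Let
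$$e(x)=\rho_{2s}\big(W^\top u(x)-W'^\top u'(x)\big)/\sigma,$$
so that $\int e\le\epsilon\theta\le\theta$. For any $k+1$ points and coefficients,
$$\sum_{i=0}^k\beta_iu'(x_i)=0\quad\Longrightarrow\quad\Big\|\sum_{i=0}^k\beta_iu(x_i)\Big\|_\infty\le\sum_{i=0}^k|\beta_i|\,e(x_i).\tag{3}$$
Indeed, the hypothesis gives $W^\top\sum_i\beta_iu(x_i)=\sum_i\beta_i(W^\top u-W'^\top u')(x_i)$. Apply $\rho_{2s(k+1)}$ to both sides, and use subadditivity and the definition of $\sigma$.

*Choosing anchors.* Let $A_j$ be the set on which $u_j$ is the only nonzero coordinate of $u$. These sets are disjoint, and $\int_{A_j}u_j\ge\epsilon$. By averaging, some $z_j\in A_j$ satisfies
$$\eta_j:=\frac{e(z_j)}{u_j(z_j)}\le\frac1\epsilon\int_{A_j}e.$$
Hence $\sum_j\eta_j\le\theta$. Choose $z'_y$ and $\eta'_y=e(z'_y)/u'_y(z'_y)$ for $u'$ in the same way. Define nonnegative $k\times k$ matrices by their columns:
$$N_j=\frac{u'(z_j)}{u_j(z_j)},\qquad T_y=\frac{u(z'_y)}{u'_y(z'_y)}.$$

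*Row sums of $N$.* If $Nc=0$, then (3) at $z_1,\dots,z_k$ gives $\|c\|_\infty\le\theta\|c\|_\infty$. So $N$ is invertible. Put $v=N^{-1}u'$. Applying (3) at $x,z_1,\dots,z_k$ gives, pointwise,
$$\|u-v\|_\infty\le e+\sum_j\eta_j|v_j|\le e+\sum_j\eta_ju_j+\theta\|u-v\|_\infty.$$
Therefore
$$\int\|u-v\|_\infty\le\alpha:=\frac{2\theta}{1-\theta}.\tag{4}$$
Each coordinate of $\int v$ is thus at least $1-\alpha$. Since $N\int v=\mathbf 1$ and $N\ge0$, each row sum of $N$ is at most
$$L:=\frac1{1-\alpha}=\frac{1-\theta}{1-3\theta}\le1+3\theta.$$

*$N$ is nearly a permutation.* Applying (3) at $x,z'_1,\dots,z'_k$ gives
$$\|u-Tu'\|_\infty\le e+\sum_y\eta'_yu'_y.\tag{5}$$
Integrating (5) shows that each row sum of $T$ is at most $1+2\theta$. Evaluating (5) at $z_j$ and dividing by $u_j(z_j)$ shows that
$$\sum_yT_{jy}N_{yj}\ge1-\eta_j-\sum_y\eta'_yN_{yj}\ge1-(1+L)\theta\ge1-3\theta.$$
So some index $\pi(j)$ has $N_{\pi(j)j}\ge(1-3\theta)/(1+2\theta)\ge1-5\theta$.

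Because $2(1-5\theta)>L$, no row of $N$ contains two such entries, and $\pi$ is a permutation. The other entries in row $\pi(j)$ sum to at most $8\theta$. That row is therefore within $13\theta$ of the $j$th unit vector in $\ell_1$. Writing $u'=Nu+N(v-u)$ and using (4),
$$\int|u'_{\pi(j)}-u_j|\le13\theta+L\alpha=13\theta+(L-1)\le16\theta.\qquad∎$$

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** *Part 1.* Choose at most $t$ cells on whose union $Z$ the $P_y$ are linearly independent. Let $J$ be the set of domains that lie in $B(C)$ for none of these cells. At most $2st$ domains are excluded, so $\operatorname{dist}(W_J)>2s$.

Suppose that $W'_Ja=0$. By (2), we have $(W_Ja)^\top P=(W'_Ja)^\top P'=0$ on $Z$, so $W_Ja=0$. Hence $W_J=MW'_J$ for some $k\times k'$ matrix $M$. Since $W_J$ has rank $k$ and $k'\le k$, we get $k'=k$, and $M$ is invertible. Apply Lemma 1 with $T^\top=M^{-1}$.

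*Part 2.* Confusability gives $P=TP'$ with $T$ invertible. Comparing total masses shows that the rows of $T$ sum to one. Joint irreducibility of $P'$ gives $T\ge0$, and that of $P$ gives $T^{-1}\ge0$. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. Thus $T$ is a permutation matrix.

*Part 3.* Take densities of $p_d$ and $P$ with respect to a common measure. By B.5 and compactness, the margin of $V_d$ is positive. Apply Lemma 2 with $w=W_d$, for which the last integral vanishes. It shows that $W_d$ is the unique minimizer of $w\mapsto\|p_d-w^\top P\|_1$. The same argument with $V'_d$ shows that $W'_d$ is the unique minimizer. Hence $W'_d=W_d$. ∎

**Proof of Theorem 2.** Parts 2 and 3 follow as above, so we prove part 1. Let $u$ and $\nu$ be as in B.3.

*A representative sample.* We use the following uniform law (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension at most $k$, the empirical measure of $m$ independent draws has expected uniform error at most $C_0\sqrt{k/m}$, where $C_0$ is an absolute constant.

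The sets $\{c^\top u\ne0\}$ have VC dimension at most $k$, because the vectors $u(x)$ on a shattered set must be linearly independent. Take $m=\lceil4C_0^2k/(\gamma-\gamma')^2\rceil$. By Markov's inequality, a sample $x_1,\dots,x_m$ from $\nu$ satisfies the following with probability at least $1/2$:
$$\#\{i:c^\top u(x_i)\ne0\}\ge\gamma'm\quad\text{for all }c\ne0.\tag{6}$$
Choose $C$ large enough that the hypothesis on $r$ implies $r-mk>4s/\gamma'+2k$.

*The exceptional set.* For a fixed sample, the field generated by the entries of the $u(x_i)$ is countable. A nonzero polynomial vanishes only on a null set, so almost every $Q$ has the algebraic independence required by Lemma 3. The set of pairs (sample, $Q$) for which this fails is measurable, being a countable union indexed by integer polynomials. By Fubini's theorem, almost every $Q$ has the required independence for $\nu^m$-almost every sample.

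Fix such a $Q$ that is also in general position. The excluded null set does not depend on $V$ or on any competing explanation.

*Counting disagreements.* Let $(P',W',V')$ be a competing explanation with $k'\le k$. Let $u'$ be the density of the absolutely continuous part of $P'$ with respect to $\bar P$. By (2), for $\bar P$-almost every $x$,
$$W_d^\top u(x)=W_d'^\top u'(x)\quad\text{for all but at most }2s\text{ domains}.\tag{7}$$
We can therefore choose a sample that satisfies (6), satisfies (7) at each of its points, and has the required algebraic independence.

Apply Lemma 3 to the vectors $u(x_i)$ and $u'(x_i)$. The set $G$ of regular domains has size $r'>4s/\gamma'+2k$. Put $a_d=1-|F_d|/m$. By (7),
$$\sum_{d\in G}a_d\le2s<r'\gamma'/2.\tag{8}$$
Let $d_0$ minimize $a_d$ over $G$, and put $a=a_{d_0}$. Then $a<\gamma'/2$. Define $J=\{d\in G:a_d+a<\gamma'\}$. If $|J|\le r'/2$, then
$$\sum_{d\in G}a_d\ge|J|a+(r'-|J|)(\gamma'-a)=\frac{r'\gamma'}2+(r'-2|J|)\Big(\frac{\gamma'}2-a\Big)\ge\frac{r'\gamma'}2,$$
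contradicting (8). So $|J|>r'/2>2s+k$, and general position gives $\operatorname{dist}(W_J)>2s$.

*A common linear map.* Let $T$ witness the regularity of $d_0$. For $d\in J$, the set $F_d\cap F_{d_0}$ omits fewer than $\gamma'm$ indices. By (6), the vectors $u(x_i)=Tu'(x_i)$ on this set span $\mathbb R^k$. Hence $k'=k$, the matrix $T$ is invertible, and the corresponding $u'(x_i)$ also span $\mathbb R^k$.

On the same set, $(W'_d-T^\top W_d)^\top u'(x_i)=0$. Thus $W'_d=T^\top W_d$ for all $d\in J$, and Lemma 1 finishes the proof. ∎

## C Proofs of Theorems 3 and 4

One construction gives both lower bounds.

**The classes.** Split $[k]$ into nonempty ordered groups $G_1,\dots,G_t$. Let $y_j$ be the first member of $G_j$, and let $i(y)$ be the position of $y$ in its group.

In $\mathbb R$, take disjoint unit intervals $I_0,\dots,I_t$, each identified with $[0,1]$. Outside them, take distinct points $z_1,\dots,z_k,o_1,\dots,o_r$. *Block $0$* is $I_0$. For $j\ge1$, *block $j$* is $I_j\cup\{z_y:y\in G_j\}$.

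The polynomials $\phi_i(x)=(1+ix^{i-1})/2$ are linearly independent probability densities on $[0,1]$, with $\phi_1=1$ and $\phi_i\ge1/2$. Let $\Phi_i^j$ be the measure with density $\phi_i$ on $I_j$.

For $y\in G_j$, take a number $b_y\in(0,1/2]$ and a probability measure $R_y$ on $I_j\cup\{z_y\}$ with $R_y(\{z_y\})\ge1/2$. Both are specified below. Set
$$P_y=b_yR_y+(1-b_y)\Phi^0_{i(y)}.$$

Choose $c$ minimizing $\rho_{2s(t+1)}(W^\top c)$ subject to $\|c\|_\infty=1$. After a sign change, $c_{y^*}=1$ for some $y^*$. We will always take $b_{y^*}=1/2$. For $0<\tau\le1/4$, define the probability measures
$$P'_y=\frac{P_y+\tau c_y\Phi_1^0}{1+\tau c_y}.$$
The point $z_y$ is an anchor for class $y$ in both tuples.

Comparing masses outside block $0$ gives $\|P_{y^*}-P'_{y^*}\|_1\ge\tau/(1+\tau)$. For $y\ne y^*$, comparing masses at $z_{y^*}$ gives $\|P_{y^*}-P'_y\|_1\ge1/2$. Hence
$$\min_\pi\max_y\|P_y-P'_{\pi(y)}\|_1\ge4\tau/5.\tag{9}$$

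**The weights.** Let $B$ be an optimal set of deleted coordinates in $\rho_{2s(t+1)}(W^\top c)$. Split it into sets $B_j^+$ and $B_j^-$, for $0\le j\le t$, each of size at most $s$. Assign the domains in $B_j^+\cup B_j^-$ to block $j$, and those outside $B$ to block $t$.

If $d$ is assigned to block $0$, put $\tilde W_d=W_d$. If it is assigned to block $j\ge1$, obtain $\tilde W_d$ from $W_d$ by subtracting
$$\beta_d=\frac{\tau\,c^\top W_d}{1-b_{y_j}+\tau c_{y_j}}$$
from entry $y_j$. Note that $|\beta_d|\le4\tau|c^\top W_d|$. Let $W'_{yd}=(1+\tau c_y)\tilde W_{yd}$. Take $\tau$ small enough that $W'$ has positive entries and column sums below one.

Write $g_d=W_d^\top P$ and $g'_d=W_d'^\top P'$. If $d$ is assigned to block $0$, then $g'_d-g_d=\tau(c^\top W_d)\Phi_1^0$. If it is assigned to block $j\ge1$, then
$$g'_d-g_d=\tau(c^\top W_d)\Phi_1^0-\beta_d\big(P_{y_j}+\tau c_{y_j}\Phi_1^0\big)=-\beta_db_{y_j}R_{y_j}.$$
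In both cases, $g_d$ and $g'_d$ differ only on the assigned block.

**The data.** Define two families of distributions on the blocks as follows.

- Let $p_d=g'_d$ if $d$ belongs to some $B_j^+$, and $p_d=g_d$ otherwise.
- Let $p'_d=g_d$ if $d$ belongs to some $B_j^-$, and $p'_d=g'_d$ otherwise.

In each case, put the remaining probability at $o_d$. Let $V_d$ consist of $o_d$, together with block $j$ if $d\in B_j^+$. Define $V'_d$ in the same way using $B_j^-$. Since $s\ge1$, the triples $(P,W,V)$ and $(P',W',V')$ are $s$-explanations of $(p_d)$ and $(p'_d)$ respectively.

For $d\in B$ we have $p_d=p'_d$. For $d\notin B$ we have $\|p_d-p'_d\|_1=2b_{y_t}|\beta_d|$. Therefore
$$\frac1r\sum_d\|p_d-p'_d\|_1\le8\,b_{y_t}\tau\,\rho_{2s(t+1)}(W^\top c).\tag{10}$$

**Proof of Theorem 3.** For $y\in G_j$, take $b_y=1/2$, and let $R_y$ be the equal mixture of $\Phi^j_{i(y)}$ and the point mass at $z_y$. This $P$ does not depend on $W$. Because $\operatorname{dist}(W)\le2s(t+1)$, the right side of (10) is zero, so the two data sets coincide. By (9), $P'$ is not a permutation of $P$.

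It remains to check B.2 and B.3. In either tuple, the classes of $G_j$ have linearly independent polynomial densities on $I_j$, and also on $I_0$. No other class has mass on $I_j$.

Given a finite partition, choose for each $j\ge1$ a cell that meets $I_j$ in positive measure. A linear combination of the classes that vanishes on these cells has all coefficients zero. So both tuples are $t$-spanning.

Now consider a nonzero linear combination of the classes. If it involves two groups, its density is nonzero almost everywhere on both of their intervals. If it involves only $G_j$, its density is nonzero almost everywhere on $I_j$ and on $I_0$. Taking $\nu$ uniform on $I_0\cup\dots\cup I_t$ shows that both tuples are $\frac2{t+1}$-spread. ∎

**Proof of Theorem 4.** *Part 1.* Take densities $u,u',h_d,h'_d$ of $P,P',p_d,p'_d$ with respect to a common measure. Delete the at most $2s$ domains violated at $x$ in either explanation. This gives, almost everywhere,
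$$\rho_{2s}(W^\top u-W'^\top u')\le\frac1r\sum_d|h_d-h'_d|.$$
Integrate and apply Lemma 4.

*Part 2.* Use the construction with $t=k$, ordering the singleton groups so that $y_t\ne y^*$. Let $R_y$ be the point mass at $z_y$, and let $b_y=2\epsilon$ for $y\ne y^*$. Every anchor mass in $P$ and $P'$ is at least $4b_y/5\ge\epsilon$.

Set $\tau=\delta/(16\sigma\epsilon)$, which is admissible for small $\delta$. By (10), the data sets are within $\delta$. By (9), the classes differ by at least $\delta/(20\sigma\epsilon)$. ∎

## D Proof of Theorem 5

*Bounded densities.* Let $E$ be a measurable set on which the set of violated domains is constant. Then $W_d^\top P(E)=p_d(E)$ for all but at most $s$ domains, so
$$\sigma\|P(E)\|_\infty\le\rho_s\big(W^\top P(E)\big)\le\mu(E).$$
Every measurable set is a finite disjoint union of such sets. Hence $P_y\ll\mu$ and $u_y\le1/\sigma$. In particular, $\operatorname{Var}_\mu(u_y\mathbf 1_A)\le P_y(A)/\sigma$ for every measurable $A$.

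*A feasible fit.* Let $\bar u_y=\frac1n\sum_iu_y(X_i)$. The variance bound gives
$$\mathbb E\max_y|\bar u_y-1|\le\sqrt{k/(\sigma n)}.$$
Let $\mathcal G$ be the event that, for all $y$,
$$|\bar u_y-1|\le\tfrac12\qquad\text{and}\qquad\frac1n\sum_iu_y(X_i)\mathbf 1_{A_y}(X_i)\ge\tfrac34P_y(A_y).$$
By Chebyshev's inequality,
$$\Pr(\mathcal G^c)\le k\Big(\frac4{\sigma n}+\frac{16}{\sigma\epsilon n}\Big)\le\frac{20k}{\sigma\epsilon n}.$$

On $\mathcal G$, put $\tilde u_{iy}=u_y(X_i)/\bar u_y$ and $\tilde W_{yd}=\bar u_yW_{yd}$. Almost surely this pair satisfies the constraints of the fit, and $\sigma(\tilde W)\ge\sigma/2$. The vector $\tilde W^\top\tilde u_i=W^\top u(X_i)$ agrees with $rf(X_i)$ outside at most $s$ coordinates. So the objective value of the pair is at most
$$\delta_n=\frac1n\sum_i\|\hat f(X_i)-f(X_i)\|_1,\qquad\text{where }\mathbb E\,\delta_n=\delta.$$

*The classes.* On $\mathcal G$, the computed fit has objective value at most $\delta_n+1/n$. By subadditivity,
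$$\frac1n\sum_i\rho_{2s}\big(\tilde W^\top\tilde u_i-\hat W^\top\hat u_i\big)\le2\delta_n+\frac1n.$$
Apply Lemma 4 on $[n]$ with the uniform measure, anchor mass $\epsilon/2$, and conditioning at least $\sigma/2$. Since $\frac1n\sum_i|\tilde u_{iy}-u_y(X_i)|=|\bar u_y-1|$, we obtain
$$\mathcal E\le\frac{160\,(2\delta_n+1/n)}{\sigma\epsilon}+\max_y|\bar u_y-1|\quad\text{on }\mathcal G.$$
Off $\mathcal G$, we have the trivial bound $\mathcal E\le2+\max_y|\bar u_y-1|$. Taking expectations,
$$\mathbb E\,\mathcal E\le\frac{320\,\delta}{\sigma\epsilon}+\frac{160+40k}{\sigma\epsilon n}+\sqrt{\frac k{\sigma n}},$$
which implies the first claim.

*The weights.* Relabel by the permutation attaining $\mathcal E$. Replacing $u(X_i)$ by $\hat u_i$ lowers the empirical margin by at most $\mathcal E$. Also,
$$\frac1n\sum_{i:\,X_i\notin V_d}\big|r\hat f_d(X_i)-W_d^\top\hat u_i\big|\le\delta_{d,n}+\|W_d\|_1\mathcal E.$$
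Apply Lemma 2 on the sample with $h=r\hat f_d$, $w=W_d$ and $w'=\check W_d$. Its left side is nonpositive by the choice of $\check W_d$. Rearranging gives the second claim. ∎
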